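\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title{Computing Full Conformal Prediction Sets for Many Test Points\\ with Multiplexed Homotopy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To attach a full conformal prediction set to each of $m$ predictions, must the model be refitted at least $m$ times? We show that one homotopy can serve a number of test points proportional to the training size $n$. Their candidate labels move around a grid together, with independent random offsets. The resulting sets have coverage at least $1-\alpha$ for every symmetric learner. For a smooth convex loss with any convex regularizer, the method reproduces the exact full conformal scores, without assumptions on stability or dimension. We also determine the complexity of the problem. On a nonparametric class of penalized least-squares problems, computing all $m$ conformal $p$-value functions to mean accuracy $\delta$ takes
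$\Theta\big(\delta^{-1}(1+m/(1+n\delta^2))\big)$ fits, and the lower bound holds for all adaptive randomized procedures. At fixed accuracy in dimension $p$, the optimal number of fits is $\min\{1+m/n,\,e^{\Theta(p/n)}\}$ up to constant factors. In particular, when $p=O(n)$, a bounded number of fits serves all future test points.
\end{abstract}

\section{Introduction}

A fitted model is usually asked for many predictions, and each of them needs a measure of uncertainty. Full conformal prediction \cite{VGS} provides one that is valid in finite samples for any exchangeable data. It inserts the test point into the training set, so that the model overfits this point as much as the others. In high dimension this correction has a non-vanishing effect \cite{GC}.

The correction is paid for by refitting, for every candidate label and for every test point. Ndiaye and Takeuchi \cite{NT} made the first factor finite for convex problems with a smooth loss. Their approximate homotopy obtains the conformity scores of one test point to accuracy $\delta$ from $O(1/\delta)$ fits. The second factor remains, and $m$ test points cost $O(m/\delta)$ fits. To our knowledge, every later method either still fits at least one model per test point, or needs additional structure to be accurate, such as a vanishing stability bound, a smooth regularizer or a Gaussian design.

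The analysis in \cite{NT} leaves room for much more. It bounds the \emph{Euclidean} norm of the change in $n+1$ scores, and then uses this bound for each coordinate separately. If a perturbation treats the $n+1$ points symmetrically, each of them receives on average only a fraction $1/(n+1)$ of the squared error. A fit can therefore absorb a perturbation of order $n\delta^2$, which is enough to carry $n\delta^2$ other test points along. We show how to do this without losing coverage, and that no procedure can carry more.

\paragraph{Contributions.}
\begin{itemize}
\item We introduce \emph{multiplexed homotopy}, which computes the sets of a whole batch of test points with one fit per grid value. All $n$ observations are used for both fitting and calibration. Coverage holds for every symmetric learner and every batch size (Theorem~\ref{th:cover}).
\item For a smooth convex loss and any convex regularizer, a batch of size $b$ changes the scores by $O(\sqrt{b/n})$ in root mean square (Theorem~\ref{th:acc}). Besides the grid and the smoothness of the loss, the constant involves only the second moment of the predictions. Thus $n$ test points cost $O(\delta^{-3})$ fits in total, however large $n$ is.
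\item We prove a matching lower bound in $n$, $m$ and $\delta$ jointly. We also identify the role of the dimension: at fixed accuracy, the cost grows like $m/n$ until it saturates at $e^{\Theta(p/n)}$ (Theorem~\ref{th:main}). The saturation value is attained by a second algorithm, which does no fitting at test time.
\end{itemize}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $a_+=\max(a,0)$ and $[a\pm\tau]=[a-\tau,a+\tau]$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $f^*$ is the convex conjugate of $f$, and $\triangle$ is the symmetric difference. The data are $(x_i,y_i)\in\R^p\times\R$ for $i\in[n+m]$, and $\D_k$ consists of the first $k$ pairs. The labels $y_{n+1},\dots,y_{n+m}$ are unobserved. For $j\in[m]$ we put $I_j=[n]\cup\{n+j\}$. Proofs are in the appendix.

\section{Background and Problem Setup}

Throughout, the $n+m$ pairs are exchangeable. The estimator associated with a dataset $\D$ is
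\begin{equation}\label{eq:erm}
\hat\beta(\D)\in\arg\min_{\beta\in\R^p} P_{\D}(\beta):=\sum_{(x,y)\in\D}\phi(y-x^\top\beta)+\lambda\Omega(\beta).
\end{equation}
The loss $\phi\ge0$ is convex, $\phi(0)=0$, and $\phi'$ is $\nu$-Lipschitz. The regularizer $\Omega$ is proper, closed and convex, and $\lambda>0$. We assume that minimizers exist and that $\hat\beta$ is a measurable selection that is \emph{symmetric}, meaning invariant under reordering of $\D$. An $\epsilon_0$-solution is a vector whose objective value is within $\epsilon_0$ of the minimum.

\paragraph{Examples.}
The quadratic, Huber and logcosh losses are allowed. They can be combined with the Lasso, group Lasso, total variation or nuclear norm penalties, or with convex constraints.

\subsection{Conformal Prediction}

As in \cite{NT}, we use the gradient-based score
\[
R(x,y;\beta)=|\phi'(y-x^\top\beta)| .
\]
When $\phi$ is even and strictly convex, it ranks the points as the absolute residual does. The \emph{typicalness} ($p$-value) of a candidate label $z$ for test point $j$, under a model $\beta$, is
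\[
\pi_j(z;\beta)=\frac{1+\#\{i\in[n]:R(x_i,y_i;\beta)\ge R(x_{n+j},z;\beta)\}}{n+1}.
\]
Exact full conformal prediction uses
\[
\hat\pi_j(z)=\pi_j\big(z;\hat\beta(\D_n\cup\{(x_{n+j},z)\})\big),\qquad
\hat\Gamma_j^{(\alpha)}=\{z:\hat\pi_j(z)>\alpha\}.
\]
A computational procedure returns functions $\pi_j:\R\to[0,1]$, and hence sets $\Gamma_j^{(\alpha)}=\{z:\pi_j(z)>\alpha\}$ at all levels. We measure its error by
\begin{equation}\label{eq:err}
\mathrm{err}=\frac1m\sum_{j=1}^m\E\big|\pi_j(y_{n+j})-\hat\pi_j(y_{n+j})\big|
=\frac1m\sum_{j=1}^m\int_0^1\Pb\big(y_{n+j}\in\Gamma_j^{(\alpha)}\triangle\hat\Gamma_j^{(\alpha)}\big)\,d\alpha .
\end{equation}
This is the probability that the computed and exact sets disagree about the true label, averaged over test points and levels.

\paragraph{Existing Approaches for Many Test Points.}
Exact algorithms are known for ridge regression \cite{NMV} and the Lasso \cite{Lei}. For general convex problems, homotopy \cite{NT}, discretization \cite{CCB}, root-finding \cite{NT2}, stable conformal prediction \cite{Nd} and the shortcut formula of \cite{Am} all refit for each test point.

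Lee and Zhang \cite{LZ} address the dependence on $m$ directly. They fit once and inflate the sets by a uniform stability bound, so their sets are accurate only when that bound is small. Influence functions \cite{Ma,RCL}, message passing \cite{CZ} and approximate leave-one-out formulas \cite{CL} replace refits by expansions, whose analyses need smoothness of the regularizer or assumptions on the design. The tournament correction \cite{BZB} gives general approximations coverage $1-2\alpha$, typically at $n$ times their cost. Split conformal prediction needs only one fit, but it omits the effect of the test point on the model and need not approximate $\hat\Gamma_j^{(\alpha)}$.

\section{Multiplexed Homotopy Algorithm}\label{sec:algo}

Before seeing the data, partition $\R$ into $G$ intervals $Z_g$ with representatives $z_g\in Z_g$. Indices are taken modulo $G$. Let $q(y)$ be the representative of the interval containing $y$, and let $\mathcal A$ be a symmetric map from datasets to $\R^p$.

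\begin{algorithm}[h]
\caption{\texttt{multiplexed\_homotopy}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\D_n$, test features $x_{n+1},\dots,x_{n+m}$, grid $(Z_g,z_g)$, batch size $b$
\STATE Split $[m]$ into $\lceil m/b\rceil$ consecutive batches of size at most $b$
\STATE Draw independent offsets $o_1,\dots,o_m$, uniform on $\{0,\dots,G-1\}$
\FOR{each batch $\mathcal B$ and each step $k=0,\dots,G-1$}
\STATE $\beta_{\mathcal B,k}=\mathcal A\big(\{(x_i,q(y_i))\}_{i\in[n]}\cup\{(x_{n+l},z_{k+o_l})\}_{l\in\mathcal B}\big)$
\ENDFOR
\STATE \textbf{Return:} $\pi_j(z)=\pi_j(z;\beta_{\mathcal B,\,g-o_j})$ for $j\in\mathcal B$ and $z\in Z_g$
\end{algorithmic}
\end{algorithm}

Each test point of a batch visits each grid value once. For an even, strictly convex loss, the sets are explicit:
\[
\Gamma_j^{(\alpha)}=\bigcup_{k=0}^{G-1} Z_{k+o_j}\cap\big[x_{n+j}^\top\beta_{\mathcal B,k}\pm Q_{\mathcal B,k}\big].
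\]
Here $Q_{\mathcal B,k}$ is the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of the values $|y_i-x_i^\top\beta_{\mathcal B,k}|$, $i\in[n]$, and $+\infty$.

If all offsets were zero, the label of test point $j$ would be copied to its whole batch, and this point would have more influence than a training point. Random offsets remove this dependence. Fix $j\in\mathcal B$, and let $\tilde\beta$ be the model that Algorithm~\ref{alg} uses at the true label $z=y_{n+j}$.

\begin{lemma}\label{lm:dec}
We have $\tilde\beta=\mathcal A(\{(x_i,q(y_i))\}_{i\in I_j}\cup\mathcal E)$, where $\mathcal E=\{(x_{n+l},\zeta_l)\}_{l\in\mathcal B\setminus\{j\}}$. The $\zeta_l$ are independent, uniform on the grid, and independent of all $n+m$ data pairs.
\end{lemma}

The rest of the batch thus acts as an extra regularizer that treats all points of $I_j$ alike. Put $\tilde R_i=R(x_i,y_i;\tilde\beta)$ for $i\in I_j$.

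\begin{theorem}[Coverage]\label{th:cover}
For every symmetric $\mathcal A$, every grid, every batch size, every $j\in[m]$ and every $\alpha\in(0,1)$,
\[
\Pb(y_{n+j}\in\Gamma_j^{(\alpha)})\ge1-\alpha .
\]
If the $\tilde R_i$ are almost surely distinct, the coverage is at most $1-\alpha+1/(n+1)$.
\end{theorem}

This uses neither convexity nor the form of the score. Convexity is what makes the extra points harmless.

\begin{lemma}\label{lm:pert}
Let $\beta$ minimize \eqref{eq:erm} on $\{(x_i,y_i)\}_{i\in I}$. Let $\beta'$ minimize it on $\{(x_i,y_i')\}_{i\in I}\cup\mathcal E$, where $\mathcal E$ is any finite dataset. For $i\in I$, put $\theta_i=\phi'(y_i-x_i^\top\beta)$ and $\theta_i'=\phi'(y'_i-x_i^\top\beta')$. Then
\[
\|\theta'-\theta\|\le\nu\|y'-y\|+\Big(\nu\sum_{(x,\zeta)\in\mathcal E}\phi(\zeta-x^\top\beta)\Big)^{1/2}.
\]
\end{lemma}

For $i\in I_j$, let $\hat R_i$ be the exact score of point $i$, computed from the minimizer on $\{(x_i,y_i)\}_{i\in I_j}$. With $\zeta$ uniform on the grid and independent of the data, define
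\[
h^2=\E\,(y_1-q(y_1))^2,\qquad L=\E\,\phi\big(\zeta-x_{n+2}^\top\hat\beta(\D_{n+1})\big).
\]
When $m=1$ we take $b=1$, and $L$ plays no role.

\begin{theorem}[Accuracy]\label{th:acc}
Suppose that $\mathcal A$ is symmetric and returns $\epsilon_0$-solutions. Then for every $i\in I_j$, including the test point,
\begin{equation}\label{eq:eta}
\big(\E(\tilde R_i-\hat R_i)^2\big)^{1/2}\le\eta:=2\nu h+\sqrt{\frac{\nu L(b-1)}{n+1}}+\sqrt{\frac{2\nu\epsilon_0}{n+1}} .
\end{equation}
Moreover, let $\hat\pi_j^{\tau}=\frac1{n+1}\sum_{i\in I_j}\one\{\hat R_i\ge\hat R_{n+j}-\tau\}$ be the exact typicalness with slack $\tau$. For every $\tau>0$,
\begin{equation}\label{eq:wrap}
\E\big(\pi_j(y_{n+j})-\hat\pi_j^{\tau}\big)_++\E\big(\hat\pi_j^{-\tau}-\pi_j(y_{n+j})\big)_+\le4\eta^2/\tau^2 .
\end{equation}
\end{theorem}

\paragraph{Complexity.}
Suppose that $|y_1|\le B$ and $\E(x_{n+2}^\top\hat\beta(\D_{n+1}))^2\le B^2$. For a grid in $[-B,B]$ this gives $L\le2\nu B^2$. Take the midpoints of $G=\lceil2\nu B/\delta\rceil$ equal subintervals, and set
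\[
b=1+\Big\lfloor\frac{n\delta^2}{2\nu^2B^2}\Big\rfloor,\qquad \epsilon_0\le\frac{n\delta^2}{2\nu}.
\]
Then $\eta\le3\delta$. For fixed $\nu$ and $B$, the number of fits is
\begin{equation}\label{eq:count}
G\Big\lceil\frac mb\Big\rceil=O\Big(\frac1\delta\Big(1+\frac m{1+n\delta^2}\Big)\Big).
\end{equation}
The dimension, the design and the regularizer enter only through $B$. The optimization tolerance may be $n$ times larger than the one that gives score accuracy $\delta$ in \cite{NT}. In exchange, our bound is an average, whereas theirs is deterministic.

\paragraph{Choice of the Grid and the Solver.}
A poor choice of $B$, $G$ or $b$ affects accuracy but not coverage. Proximal gradient descent started at $0$ is a symmetric solver. The fits can run in parallel. They should not be warm-started from one another, since this can break symmetry. In binary classification, the grid is the label set and $h=0$. Penalized logistic regression then needs two fits per batch; see the remark after the proof of Theorem~\ref{th:acc}.

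\paragraph{Related Works on Sharing Fits.}
For $b=1$, Algorithm~\ref{alg} is the discretized-model method of Chen, Chun and Barber \cite{CCB}. Lemma~\ref{lm:pert} is a many-point version of the two duality gap lemmas of \cite{NT}. Random cyclic shifts come from numerical integration \cite{CP}. Work on conformal selection adds several test points to one fit, each with a fixed null label \cite{BJ,LJS}. A prediction set must instead scan all labels, which is why offsets are needed. Probing many examples through shared random perturbations is also the idea behind leverage score sketches \cite{SS}, subsampled influence estimates \cite{FZ} and one-run privacy audits \cite{SNJ}.

\section{Optimal Computation of Conformal Prediction Sets}\label{sec:opt}

Ranks are discontinuous at ties, so a bound on \eqref{eq:err} needs the exact scores to be spread out. We use a class where this follows from simple conditions. Fix $\kappa\ge2$, $\rho\ge1$ and $B\ge4$, and let $n\ge3$. Let $\mathcal C_{n,p}$ be the class of problems with $\phi(r)=r^2/2$, $\lambda=1$ and i.i.d.\ data, such that:
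\begin{itemize}
\item[(A1)] $\Omega$ is $(1/\kappa)$-strongly convex and minimized at $0$, and $\|x\|\le1$;
\item[(A2)] $|y|\le B$, and the law of $y$ given $x$ has a density bounded by $\rho$;
\item[(A3)] $\E(x^\top\hat\beta(\D_k))^2\le B^2$ for an independent $x$ and all $k\le n+1$.
\end{itemize}
The loss in \eqref{eq:erm} is a sum, not an average, so (A1) is the weak regularization typical of high dimension. A test point can still move its own prediction by a constant. The regularizer may be nonsmooth, as in the elastic net. From now on $c$ and $C$ denote positive constants that depend only on $(\kappa,\rho,B)$ and may change from line to line.

A \emph{procedure} sees $\D_n$ and all test features, and has unlimited computing power. It accesses $\Omega$ through \emph{fits}. In a fit, it chooses any differentiable convex function $f$ on $\R^p$ and receives the exact minimizer of $f+\Omega$. This covers relabeled, reweighted, subsampled and synthetic data, linear perturbations, and proximal steps. The choices may be adaptive and randomized. Let $N^\star(n,m,p,\delta)$ be the least integer $N\ge1$ such that some procedure with $N$ fits has $\mathrm{err}\le\delta$ on all of $\mathcal C_{n,p}$.

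\begin{theorem}[Complexity of full conformal prediction]\label{th:main}
\leavevmode
\begin{itemize}
\item[(a)] For all $n,m$ and all $C(\log n)/n\le\delta\le c$,
\[
\frac c\delta\Big(1+\frac m{1+n\delta^2}\Big)\le\sup_pN^\star(n,m,p,\delta)\le\frac C\delta\Big(1+\frac m{1+n\delta^2}\Big).
\]
\item[(b)] For each $\delta\le c$ there are $c_\delta,C_\delta>0$ such that, for all $n\ge C_\delta$ and all $m,p$,
\[
c_\delta\min\Big\{1+\frac mn,\ e^{c_\delta p/n}\Big\}\le N^\star(n,m,p,\delta)\le C_\delta\min\Big\{1+\frac mn,\ e^{C_\delta p/n}\Big\}.
\]
\end{itemize}
The upper bounds are attained by procedures with coverage at least $1-\alpha$ at every level. The lower bounds hold even if coverage is not required.
\end{theorem}

Part (a) shows a transition at $\delta\asymp n^{-1/2}$. Below it, one homotopy per test point is optimal. Above it, sharing saves a factor of order $\min\{m,n\delta^2\}$. Part (b) says that a bounded number of fits can serve arbitrarily many test points if and only if $p/n$ stays bounded. The theorem follows from the next three propositions.

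\subsection{Conformal Sets Based on Multiplexed Homotopy}

On $\mathcal C_{n,p}$, the joint density of any $k$ exact residuals is at most $C^k$ (Lemma~\ref{lm:dens}). This converts errors in scores into errors in ranks without loss in the rate.

\begin{proposition}\label{pr:up}
Let $(\log n)/n\le\delta\le1$. With the parameters of Section~\ref{sec:algo}, Algorithm~\ref{alg} has $\mathrm{err}\le C\delta$ on $\mathcal C_{n,p}$ for every $p$. Its number of fits is given by \eqref{eq:count}.
\end{proposition}

\subsection{Conformal Sets Without Refitting}

At the optimum, adding a point $(x,z)$ amounts to a linear perturbation of the objective in the direction $x$. A Gaussian perturbation covers all such directions at once, after a change of measure. For a dataset $\D'$, let $\beta(\xi)$ minimize $P_{\D'}(\beta)-\xi^\top\beta$. Let $r^\xi(x,z)$ be the residual of $(x,z)$ after it is added to this perturbed problem and the model is refitted. Write $[\,\cdot\,]_{s_0}$ for clipping to $[-s_0,s_0]$, and define the oriented integral
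\[
J(x,z;\xi)=\int_0^{[z-x^\top\beta(\xi)]_{s_0}}\exp\Big(\frac{s\,\xi^\top x-s^2\|x\|^2/2}{\sigma^2}\Big)\,ds .
\]

\begin{lemma}\label{lm:id}
Assume quadratic loss and (A1), and let $\xi\sim\mathcal N(0,\sigma^2I_p)$. For all $\D'$ and $(x,z)$,
\[
\E_\xi J(x,z;\xi)=\E_\xi[r^\xi(x,z)]_{s_0},\qquad \E_\xi J(x,z;\xi)^2\le2s_0^2e^{s_0^2/\sigma^2}.
\]
\end{lemma}

The right side of the identity involves a refit, and the left side does not. To use it, set aside $n_0=\lceil n\delta^2\rceil$ training points for calibration and let $\D'$ be the rest. Put
\[
\sigma^2=n\delta^2/p,\qquad s_0=B^2/\delta,\qquad K=\big\lceil2s_0^2\delta^{-2}e^{s_0^2/\sigma^2}\big\rceil .
\]
Fit $\beta(\xi_1),\dots,\beta(\xi_K)$ for independent draws $\xi_k$, and define
\begin{equation}\label{eq:ens}
\bar R(x,z)=\Big|\frac1K\sum_{k=1}^KJ(x,z;\xi_k)\Big|,\qquad
\pi_j(z)=\frac{1+\#\{i\text{ set aside}:\bar R(x_i,y_i)\ge\bar R(x_{n+j},z)\}}{n_0+1}.
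\end{equation}
Since $J$ is nondecreasing in $z$, the resulting sets are intervals.

\begin{proposition}\label{pr:ens}
Let $\delta\le1/2$ and $n\ge\delta^{-4}$. On $\mathcal C_{n,p}$, procedure \eqref{eq:ens} has coverage at least $1-\alpha$ and $\mathrm{err}\le C\delta$, for every $m$. It makes $K\le C\delta^{-4}\exp\big(Cp/(n\delta^4)\big)$ fits, none of which uses a test feature.
\end{proposition}

The error here is still measured against exact full conformal prediction on all $n$ observations. The construction combines objective perturbation \cite{CMS}, the monotonicity of the dual variable of the test point, used for quantile regression in \cite{GCC}, and importance weighting. Fong and Holmes \cite{FH} use importance weighting to add a test point to a Bayesian posterior.

\subsection{Lower Bound}

\begin{proposition}\label{pr:low}
Let $1\le T\le n$ and $M\ge4T^4$ be integers, let $H=\lceil8n/T^2\rceil$, and let $p\ge CHT^8\log M$. Every procedure that makes
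\[
N\le cT\max\big\{1,\min\{m/H,\,M\}\big\}
\]
fits has $\mathrm{err}\ge c/T$ on some problem in $\mathcal C_{n,p}$.
\end{proposition}

The hard problems consist of $H$ independent blocks, each typically holding at most $T^2$ points. In a block, the dual vector lies in a box that identifies exactly which points are present. On each box we hide, in $\Omega^*$, independent perturbations of size $1/T$ for each point and each of $T$ label cells. The $T^2$ perturbations that are active together have Euclidean norm $O(1)$, and distinct boxes are a constant distance apart. So $\Omega^*$ can be kept convex. A fit visits at most one box per block, and adding a second test point to a block moves it to an unrelated box. Each fit therefore reveals at most one useful label cell of one test feature per block.

\section{Discussion}

This paper is theoretical and reports no experiments. Three limits should be kept in mind.

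First, accuracy is averaged over the data and the randomization. Our sets are valid in their own right, but need not contain the exact sets.

Second, the lower bound treats the regularizer as a black box. It does not exclude faster methods for a particular penalty.

Third, we do not determine the dependence on $\delta$ of the exponent in Theorem~\ref{th:main}(b), and the size of the ensemble in Proposition~\ref{pr:ens} is impractical. We also leave open the sharp dependence on $\delta$ when only one level $\alpha$ is requested. Appendix~\ref{app:level} shows that the dependence on $n$, $m$ and $p$ is then unchanged.

\appendix
\section{Appendix}

We use two standard inequalities for a convex function with $\nu$-Lipschitz derivative \cite[Theorem 2.1.5]{Ne}:
\begin{align}
(\phi'(a)-\phi'(a'))(a-a')&\ge(\phi'(a)-\phi'(a'))^2/\nu,\label{eq:coco}\\
\phi(a)-\phi(a')-\phi'(a')(a-a')&\ge(\phi'(a)-\phi'(a'))^2/(2\nu).\label{eq:breg}
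\end{align}
We also use that a proper closed convex $F$ is $(1/\kappa)$-strongly convex if and only if $F^*$ has a $\kappa$-Lipschitz gradient. In that case $v\in\partial F(\beta)$ is equivalent to $\beta=\nabla F^*(v)$.

\subsection{Proofs for the Homotopy Algorithm}

\begin{proof}[Proof of Lemma~\ref{lm:dec}]
Let $y_{n+j}\in Z_g$. At step $g-o_j$, test point $j$ has label $z_g=q(y_{n+j})$, and test point $l\ne j$ has label $\zeta_l=z_{g-o_j+o_l}$. Condition on all the data and on $o_j$. Then $g-o_j$ is fixed and the $o_l$ are independent and uniform, so the $\zeta_l$ are independent and uniform. This conditional law does not depend on the data.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cover}]
By Lemma~\ref{lm:dec}, the joint law of $((x_i,y_i)_{i\in I_j},\mathcal E)$ is invariant under permutations of $I_j$. Such permutations leave $\tilde\beta$ unchanged. Hence $(\tilde R_i)_{i\in I_j}$ is exchangeable, and
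\[
\pi_j(y_{n+j})=\frac1{n+1}\sum_{i\in I_j}\one\{\tilde R_i\ge\tilde R_{n+j}\}.
\]
For any $n+1$ numbers, at most $\lfloor\alpha(n+1)\rfloor$ indices have a typicalness at most $\alpha$, with equality if the numbers are distinct. Both claims follow by averaging over indices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:pert}]
Put $\theta'_e=\phi'(\zeta_e-x_e^\top\beta')$ for $e=(x_e,\zeta_e)\in\mathcal E$. The optimality conditions are
\[
\sum_{i\in I}\theta_ix_i\in\lambda\partial\Omega(\beta),\qquad
\sum_{i\in I}\theta'_ix_i+\sum_{e\in\mathcal E}\theta'_ex_e\in\lambda\partial\Omega(\beta').
\]
Monotonicity of $\partial\Omega$ gives
\[
0\le\sum_{i\in I}(\theta_i'-\theta_i)\,x_i^\top(\beta'-\beta)+\sum_{e\in\mathcal E}\theta'_e\,x_e^\top(\beta'-\beta).
\]
Let $r_i,r_i'$ be the two residuals of point $i$. Then $x_i^\top(\beta'-\beta)=(y_i'-y_i)-(r_i'-r_i)$. With $A=\|\theta'-\theta\|$, inequality \eqref{eq:coco} bounds the first sum by $A\|y'-y\|-A^2/\nu$. Convexity and $\phi\ge0$ give $\theta'_ex_e^\top(\beta'-\beta)\le\phi(\zeta_e-x_e^\top\beta)$. Therefore
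\[
A^2\le\nu A\|y'-y\|+\nu\sum_e\phi(\zeta_e-x_e^\top\beta),
\]
and solving this quadratic inequality proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:acc}]
Apply Lemma~\ref{lm:pert} with $I=I_j$, $y_i'=q(y_i)$ and the set $\mathcal E$ of Lemma~\ref{lm:dec}, where $\beta$ is the selection $\hat\beta$ on the true pairs of $I_j$. Then $\hat R_i=|\theta_i|$, and $\tilde\beta$ is an $\epsilon_0$-solution of the problem that $\beta'$ solves.

Put $\theta_i''=\phi'(y_i'-x_i^\top\tilde\beta)$. By optimality of $\beta'$, the objective gap of $\tilde\beta$ is the sum of the Bregman divergences of the loss terms and of $\lambda\Omega$. All of them are nonnegative, so \eqref{eq:breg} gives $\|\theta''-\theta'\|^2\le2\nu\epsilon_0$. Also $|\tilde R_i-|\theta''_i||\le\nu|y_i'-y_i|$. Writing $\Delta_i=\tilde R_i-\hat R_i$, we obtain
\[
\|\Delta\|\le2\nu\|y'-y\|+\Big(\nu\sum_{l\in\mathcal B\setminus\{j\}}\phi(\zeta_l-x_{n+l}^\top\beta)\Big)^{1/2}+\sqrt{2\nu\epsilon_0}.
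\]
Each term of the sum has mean $L$, by Lemma~\ref{lm:dec} and exchangeability. Minkowski's inequality gives $\E\|\Delta\|^2\le(n+1)\eta^2$. As in the proof of Theorem~\ref{th:cover}, the pairs $(\hat R_i,\tilde R_i)_{i\in I_j}$ are exchangeable. So all $\E\Delta_i^2$ are equal, which proves \eqref{eq:eta}.

An index $i$ can contribute to the left side of \eqref{eq:wrap} only if $\tilde R_i\ge\tilde R_{n+j}$ and $\hat R_i<\hat R_{n+j}-\tau$, or if $\tilde R_i<\tilde R_{n+j}$ and $\hat R_i\ge\hat R_{n+j}+\tau$. These events are disjoint. Each implies $|\Delta_i-\Delta_{n+j}|>\tau$, which has probability at most $4\eta^2/\tau^2$.
\end{proof}

\paragraph{Remark.}
When no labels are rounded, these two proofs use only that the loss $\ell(y,u)$ is nonnegative, convex and $\nu$-smooth in $u$. They therefore apply to the logistic loss, with $h=0$ and score $|\partial_u\ell|$.

\subsection{From Scores to Ranks}

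In this subsection the problem is in $\mathcal C_{n,p}$. We let $r_i$, $i\in I_j$, be the residuals of the exact fit on the true pairs of $I_j$, so that $\hat R_i=|r_i|$. Comparing any exact fit with $\beta=0$ shows that
\begin{equation}\label{eq:energy}
\textstyle\sum_ir_i^2\le\sum_iy_i^2 .
\end{equation}

\begin{lemma}\label{lm:dens}
For every nonempty $S\subset I_j$, the vector $r_S$ has a density bounded by $(\rho(1+\kappa))^{|S|}$.
\end{lemma}

\begin{proof}
Condition on all features and on the labels outside $S$. Let $F$ be $\Omega$ plus the losses of the points in $I_j\setminus S$. It is $(1/\kappa)$-strongly convex. Let $X_S$ have rows $x_i^\top$, $i\in S$. The optimality condition says that the minimizer equals $\nabla F^*(X_S^\top r_S)$. Hence
\[
y_S=\Phi(r_S),\qquad\text{where }\Phi(r)=r+\nabla f(r)\text{ and }f(r)=F^*(X_S^\top r).
\]
The map $\Phi$ is Lipschitz. Almost everywhere its Jacobian is $I+\nabla^2f$, where $\nabla^2f$ is positive semidefinite with diagonal entries at most $\kappa\|x_i\|^2\le\kappa$. By Hadamard's inequality, the determinant is at most $(1+\kappa)^{|S|}$. By the area formula, $\Phi$ multiplies volumes by at most this factor. Finally, $y_S$ has conditional density at most $\rho^{|S|}$.
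\end{proof}

\begin{lemma}\label{lm:rank}
Let $I\subset I_j$ contain $n+j$ and have size $k$. Let $\tilde R_i$, $i\in I$, be any random variables such that the pairs $(\hat R_i,\tilde R_i)_{i\in I}$ are exchangeable. Suppose that $\E|\tilde R_i-\hat R_i|\le\eta$ and $k\eta\ge\log n$. Then
\[
\E\Big|\frac1k\sum_{i\in I}\big(\one\{\tilde R_i\ge\tilde R_{n+j}\}-\one\{\hat R_i\ge\hat R_{n+j}\}\big)\Big|\le C\eta .
\]
\end{lemma}

\begin{proof}
Let $N_t$ count the $i\in I$ with $\hat R_i\in[t\eta,(t+1)\eta)$, and put $a=2\rho(1+\kappa)\eta$. Expand $e^{N_t}$ as a product over $I$ and apply Lemma~\ref{lm:dens} to each term. This gives
\[
\E e^{N_t}\le\sum_{S\subset I}((e-1)a)^{|S|}\le e^{2ak}.
\]
We have $\eta\ge1/(n+1)$, and $\hat R_i\le B\sqrt{n+1}$ by \eqref{eq:energy}. So only the first $1+B(n+1)^{3/2}$ bins can be occupied. By Markov's inequality and a union bound, with probability at least $1-1/(n+1)$,
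\[
N_{\max}:=\max_tN_t\le2ak+C\log n\le Ck\eta .
\]

Call $(i,l)\in I^2$ discordant if $\one\{\tilde R_i\ge\tilde R_l\}\ne\one\{\hat R_i\ge\hat R_l\}$. By exchangeability, the quantity to be bounded is at most the expected fraction of discordant pairs. With $\Delta=\tilde R-\hat R$, a discordant pair satisfies $|\hat R_i-\hat R_l|\le2\max(|\Delta_i|,|\Delta_l|)$. The interval $[\hat R_l\pm2|\Delta_l|]$ meets at most $2+4|\Delta_l|/\eta$ bins. So the number of discordant pairs is at most $2N_{\max}\sum_l(2+4|\Delta_l|/\eta)$. Their expected fraction is at most $12C\eta+1/(n+1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:up}]
By (A2), (A3) and Theorem~\ref{th:acc}, Lemma~\ref{lm:rank} applies with $I=I_j$ and $\eta=3\delta$.
\end{proof}

\subsection{Proofs for Sets Without Refitting}

\begin{proof}[Proof of Lemma~\ref{lm:id}]
We have $\beta(\xi)=\nabla P_{\D'}^*(\xi)$. By the optimality condition, the refitted model is $\beta(\xi+r^\xi x)$. So $r^\xi$ solves $s+x^\top\beta(\xi+sx)=z$. The left side is strictly increasing in $s$, because $\nabla P_{\D'}^*$ is monotone. Hence
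\[
r^\xi>s\iff z-x^\top\beta(\xi+sx)>s,
\]
and the same holds with both inequalities reversed.

Let $w_s(\xi)$ be the integrand in the definition of $J$. It is the density of $\mathcal N(sx,\sigma^2I_p)$ with respect to $\mathcal N(0,\sigma^2I_p)$. Therefore
\[
\Pb(r^\xi>s)=\E\big[w_s(\xi)\,\one\{z-x^\top\beta(\xi)>s\}\big],
\]
and likewise for $\Pb(r^\xi<s)$. Substituting into
\[
\E[r^\xi]_{s_0}=\int_0^{s_0}\Pb(r^\xi>s)\,ds-\int_{-s_0}^0\Pb(r^\xi<s)\,ds
\]
proves the identity. By Cauchy--Schwarz, $J^2\le s_0\int_{-s_0}^{s_0}w_s^2\,ds$. Since $\E w_s^2=e^{s^2\|x\|^2/\sigma^2}$, the second claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:ens}]
Let $I$ consist of the $n_0$ calibration indices and $n+j$. The function $\bar R$ is independent of the pairs in $I$. Their scores are therefore exchangeable, which gives coverage. The assumptions imply $\delta^{-2}\le n_0\le2n\delta^2$ and $n':=|\D'|\ge n/2$.

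Fix $i\in I$ and write $r^\xi=r^\xi(x_i,y_i)$. Let $r_i$ be the residual of point $i$ in the exact fit on $I_j$. We compare $\bar R(x_i,y_i)$ with $|r_i|$ in four steps.

\emph{Sampling.} By Lemma~\ref{lm:id} and the choice of $K$, the average in \eqref{eq:ens} differs from $\E_\xi[r^\xi]_{s_0}$ by at most $\delta$ in mean.

\emph{Noise.} On $\D'\cup\{(x_i,y_i)\}$, let the perturbation $\xi$ change the minimizer by $u$ and the residual vector by $e$. Strong monotonicity of $\partial\Omega$ gives
\[
\|e\|^2\le\xi^\top u-\|u\|^2/\kappa\le\kappa\|\xi\|^2/4 .
\]
The $n'+1$ points are exchangeable, so $\E(r^\xi-r^0)^2\le\kappa\sigma^2p/(4(n'+1))\le\kappa\delta^2/2$.

\emph{Clipping.} By \eqref{eq:energy} and exchangeability, $\E(r^0)^2\le B^2$. Hence $\E(|r^0|-s_0)_+\le B^2/s_0=\delta$.

\emph{Calibration points.} Apply Lemma~\ref{lm:pert} to $\D'\cup\{(x_i,y_i)\}$, with unchanged labels and with $\mathcal E$ the other $n_0$ points of $I$. By (A2) and (A3), each of them has expected loss at most $2B^2$. Exchangeability gives $\E(r^0-r_i)^2\le2B^2n_0/(n'+1)\le8B^2\delta^2$.

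Together these give $\E|\bar R(x_i,y_i)-\hat R_i|\le C\delta$, where we may take $C\ge4$. Since $4n_0\delta\ge4n\delta^3\ge4n^{1/4}\ge\log n$, Lemma~\ref{lm:rank} applies. Thus $\pi_j(y_{n+j})$ is within $C\delta$ in mean of
\[
\frac1{n_0+1}\sum_{i\in I}\one\{\hat R_i\ge\hat R_{n+j}\}.
\]
Given $\hat R_{n+j}$ and the multiset of the $n$ training scores, the calibration scores are a uniform sample without replacement. So the last display is within $n_0^{-1/2}+2/n_0\le3\delta$ in mean of $\hat\pi_j(y_{n+j})$.
\end{proof}

\subsection{Proof of the Lower Bound}

We prove Proposition~\ref{pr:low}. The use of disjoint bumps with random signs goes back to Bakhvalov \cite{Ba}. Here the bumps are indexed by the set of points present in a fit.

\paragraph{Step 1: the distribution.}
Let $\gamma=1/2000$, $\mu=\gamma/T^4$ and $d=\lceil5\mu^{-2}\log M\rceil$. There are unit vectors $u_1,\dots,u_M\in\R^d$ with $|u_a^\top u_{a'}|\le\mu$ for $a\ne a'$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $M^2e^{-d\mu^2/2}<1$.

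By assumption $p\ge Hd$. Split the first $Hd$ coordinates into $H$ blocks, and write $v_g$ for block $g$ of a vector $v$. The feature $x$ is the atom $u_a$ placed in block $g$, with $(g,a)$ uniform on $[H]\times[M]$. The label $y$ is independent of $x$ and uniform on $[2,4]$. Thus (A2) holds. Divide each of $[1,2]$ and $[2,4]$ into $T$ equal \emph{cells}, indexed by $t\in[T]$.

\paragraph{Step 2: the regularizer.}
For $S\subset[M]$, let $U_S$ have columns $u_a$, $a\in S$, and put $A_S=I-U_S^\top U_S$. Then $\|A_S\|\le|S|\mu$. Call $S$ \emph{admissible} if $1\le|S|\le T^2$. For such $S$, define the box $\mathcal K_S=U_S[1,2]^S$ and the left inverse $U_S^+=(U_S^\top U_S)^{-1}U_S^\top$, which has norm at most $\sqrt2$.

The difference of points in two distinct boxes has the form $U_{S\cup S'}w$, where some $|w_a|\ge1$. Its norm is at least $\sqrt{1-2\gamma}>2/3$. Hence the closed $1/3$-neighborhoods of the boxes are disjoint. For the same reason they avoid $0$. Put
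\[
\chi_S(v)=\big(1-9\,\mathrm{dist}(v,\mathcal K_S)^2\big)_+^2 .
\]
Let $\Pi$ be the projection onto $\mathcal K_S$. Then $\nabla\chi_S(v)=-36(1-9\|v-\Pi v\|^2)_+(v-\Pi v)$, and $v\mapsto v-\Pi v$ is $1$-Lipschitz. It follows that $\|\nabla\chi_S\|\le12$, and that $\|\nabla^2\chi_S\|\le108$ almost everywhere.

Let $\psi(s)=s^2(1-s)^2/2$ on $[0,1]$, and $\psi=0$ elsewhere. Then $|\psi|\le1$, $|\psi'|\le1$, $\psi'$ is $1$-Lipschitz, and $\int|\psi'|=1/16$. Take independent uniform signs $\omega_{g,S,a,t}$, for $g\in[H]$, admissible $S$, $a\in S$ and $t\in[T]$. Define
\begin{align*}
F_{g,S}(r)&=\frac12r^\top A_Sr+\frac\gamma{T^2}\sum_{a\in S}\sum_{t=1}^T\omega_{g,S,a,t}\,\psi\big(T(r_a-1)-t+1\big),\\
\Psi(v)&=\frac12\|v\|^2+\sum_{g}\sum_{S}\chi_S(v_g)\,F_{g,S}(U_S^+v_g).
\end{align*}

On the support of $\chi_S$, the vector $r=U_S^+v_g$ satisfies $\|r\|\le3T$. We have $\|A_S\|\le\gamma/T^2$ and $|S|\le T^2$, and at most one $t$ is active for each $a$. Hence, on this support,
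\[
|F_{g,S}|\le6\gamma,\qquad\|\nabla F_{g,S}\|\le4\gamma,\qquad\|\nabla^2F_{g,S}\|\le2\gamma\ \text{ a.e.}
\]
After composition with $U_S^+$, the three bounds become $6\gamma$, $6\gamma$ and $4\gamma$. Each product in $\Psi$ therefore has a locally Lipschitz gradient, with Hessian norm at most
\[
(108\cdot6+2\cdot12\cdot6+4)\gamma<1/2\quad\text{a.e.}
\]
The supports are disjoint within a block, and different blocks use different coordinates. Thus $\Psi$ is convex, $\nabla\Psi$ is $3/2$-Lipschitz, and $\nabla\Psi(0)=0$. Set $\Omega=\Psi^*$. It is separable across blocks, $(2/3)$-strongly convex and minimized at $0$. So (A1) holds.

For $k\le n+1$, comparison with $\beta=0$ gives $\|\hat\beta(\D_k)\|^2/3\le8(n+1)$. Also
\[
\|\E xx^\top\|\le\frac{1+M\mu}{HM}\le\frac1{16n}.
\]
Hence $\E(x^\top\hat\beta(\D_k))^2\le3$, and (A3) holds. For every choice of signs, the problem is in $\mathcal C_{n,p}$.

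\paragraph{Step 3: the exact residuals.}
Fix $j$ and consider the fit on the true pairs of $I_j$. Call a nonempty block \emph{regular} if its points have distinct atoms and number at most $T^2$. By Markov's inequality and a union bound, the block of a given point fails to be regular with probability at most
\begin{equation}\label{eq:reg}
\frac n{HT^2}+\frac{T^4}{2M}\le\frac14 .
\end{equation}
Consider a regular block $g$ with atom set $S$, and index its points by their atoms. If $y_a$ lies in cell $t$, we claim that its residual $r_a$ is the solution of
\begin{equation}\label{eq:res}
y_a=2r_a+\frac\gamma T\,\omega_{g,S,a,t}\,\psi'\big(T(r_a-1)-t+1\big).
\end{equation}
The right side has slope between $1$ and $3$, and maps cell $t$ of $[1,2]$ onto cell $t$ of $[2,4]$. So the solution is unique, and $v_g:=U_Sr$ lies in $\mathcal K_S$. There $\chi_S=1$ and $\nabla\chi_S=0$. The block $\beta_g$ of $\nabla\Psi(v)$ therefore has fitted values
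\[
U_S^\top\beta_g=U_S^\top U_Sr+\nabla F_{g,S}(r)=y_S-r .
\]
Thus $\beta_g$ has residuals $r$, and $\sum_ar_au_a=v_g$ is a subgradient of block $g$ of $\Omega$ at $\beta_g$. This is the optimality condition, which proves the claim.

\paragraph{Step 4: one sign affects the typicalness.}
Suppose that the block $g$ of test point $j$ is regular. Let $a$ be its atom, $t$ its label cell, and $S_g$ the set of training atoms in block $g$. Its \emph{key sign} is $\omega_{g,S_g\cup\{a\},a,t}$. By \eqref{eq:res} and block separability, no training residual depends on this sign.

Let $r^\pm$ and $\hat\pi^\pm$ be the test residual and $\hat\pi_j(y_{n+j})$ when the key sign is set to $\pm1$. Define
\[
W_j=\frac1{n+1}\#\{i\in[n]:\text{the block of $i$ is regular and $r_i$ lies strictly between $r^-$ and $r^+$}\}.
\]
Then $|\hat\pi^+-\hat\pi^-|\ge W_j$. Put $W_j=0$ if the test block is not regular.

Let $s\in[0,1]$ be the relative position of $y_{n+j}$ in its cell. It is uniformly distributed. By \eqref{eq:res}, the residuals $r^+$ and $r^-$ lie on opposite sides of $y_{n+j}/2$, each at distance at least $\gamma|\psi'(s)|/(3T)$. Given the features, the mean of $|r^+-r^-|$ is thus at least $\gamma/(24T)$.

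Given the features, the signs and $y_{n+j}$, a training residual in a regular block has density at least $1/2$ on $[1,2]$. By \eqref{eq:reg}, the blocks of $i$ and $n+j$ are both regular with probability at least $1/2$. Since $n/(n+1)\ge1/2$, we get the first bound in
\begin{equation}\label{eq:W}
\E W_j\ge\frac\gamma{192\,T},\qquad \E W_j^2\le\frac2{T^2}.
\end{equation}
For the second bound, every point counted in $W_j$ has its label in the same cell as $y_{n+j}$. The number of such points is binomial with parameters $(n,1/T)$, and $T\le n$.

\paragraph{Step 5: a fit reveals few key signs.}
Say that $v\in\R^p$ \emph{touches} $\omega_{g,S,a,t}$ if $\mathrm{dist}(v_g,\mathcal K_S)\le1/3$ and $(U_S^+v_g)_a$ lies in the interior of cell $t$ of $[1,2]$. The value $\nabla\Psi(v)$ depends only on the signs that $v$ touches. A fit with function $f$ returns $\beta$ if and only if
\[
\beta=\nabla\Psi(v),\qquad v=-\nabla f(\beta).
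\]
We say that the fit touches the signs touched by this $v$. If any other sign is flipped, the same $\beta$ still satisfies the equation, and so is still the unique answer. Fix the data and the randomness of the procedure. By induction on the fits, flipping a sign that no fit touches changes neither the queries, nor the touched signs, nor the output.

Call $(g,a,t)$ \emph{exposed} if $a\notin S_g$ and some fit touches $\omega_{g,S_g\cup\{a\},a,t}$. In each block, a fit touches signs of at most one set $S$. This set determines $a$, and then $v$ determines $t$. So each block has at most $N$ exposed triples.

Let $V_j$ be the event that the block of test point $j$ is regular and its key sign is touched. Let $m_{g,a}$ be the number of test points with feature $(g,a)$. The test labels are independent of the run, and their cells are uniform. Hence
\[
\bar v:=\frac1m\sum_j\Pb(V_j)\le\frac1{mT}\,\E\sum_{(g,a,t)\text{ exposed}}m_{g,a}.
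\]
Each pair $(g,a)$ occurs at most $N$ times in the sum, so $\bar v\le N/T$. By Cauchy--Schwarz, the sum is also at most $(NH)^{1/2}(T\sum_{g,a}m_{g,a}^2)^{1/2}$. Since $\E\sum_{g,a} m_{g,a}^2\le m+m^2/(HM)$, we obtain
\begin{equation}\label{eq:v}
\bar v\le\min\bigg\{\frac NT,\ \sqrt{\frac NT\Big(\frac Hm+\frac1M\Big)}\bigg\}.
\end{equation}
Under the hypothesis on $N$, with $c\le1$, this gives $\bar v\le\sqrt{2c}$.

\paragraph{Step 6: conclusion.}
Condition on all the data and on the randomness of the procedure, and suppose that the test block is regular. Flipping the key sign preserves the law of the signs, the value $W_j$ and the event $V_j^c$. On $V_j^c$ it also preserves the output $\pi_j$, while it exchanges $\hat\pi^+$ and $\hat\pi^-$ as the correct answer. By the triangle inequality and Cauchy--Schwarz,
\[
\E|\pi_j(y_{n+j})-\hat\pi_j(y_{n+j})|\ge\frac12\E[W_j\one_{V_j^c}]\ge\frac12\Big(\E W_j-\sqrt{\E W_j^2\;\Pb(V_j)}\Big).
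\]
Average over $j$ and use \eqref{eq:W} and Jensen's inequality. The mean of $\mathrm{err}$ over the signs is at least
\[
\frac1{2T}\Big(\frac\gamma{192}-\sqrt{2\bar v}\Big)\ge\frac\gamma{768\,T},
\]
provided that $c$ is a small enough absolute constant. Some fixed choice of signs has at least this error. \qed

\subsection{Proof of Theorem~\ref{th:main}}

The upper bounds follow from Propositions~\ref{pr:up} and~\ref{pr:ens}, applied with $\delta/C$ in place of $\delta$. Coverage follows from Theorem~\ref{th:cover} and Proposition~\ref{pr:ens}.

For the lower bounds, let $c_1\le1$ be the constant $c$ of Proposition~\ref{pr:low}. Take $\delta\le c_1/2$ and $T=\lfloor c_1/(2\delta)\rfloor$. Then $c_1/T>\delta$ and $T\ge c_1/(4\delta)$. In both parts of the theorem, $T\le n$.

For (a), take $M=\max\{m,4T^4\}$ and $p$ large enough. Since $H\le C(1+n\delta^2)$,
\[
N^\star>c_1T\max\{1,m/H\}\ge\frac c\delta\Big(1+\frac m{1+n\delta^2}\Big).
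\]

For (b), $T$ is fixed and $H\le8n$. The dimension condition holds for $M=\lfloor e^{a_\delta p/n}\rfloor$, where $a_\delta>0$ is small enough. If $M\ge4T^4$, then $N^\star>c_1\max\{1,\min\{m/(8n),M\}\}$, which gives the claim. Otherwise $p/n$ is bounded in terms of $\delta$, and the claim follows from $N^\star\ge1$ by decreasing $c_\delta$. \qed

\subsection{A Single Coverage Level}\label{app:level}

Suppose that the procedure is given one level $\alpha$, and that its error is $\frac1m\sum_j\Pb(y_{n+j}\in\Gamma_j^{(\alpha)}\triangle\hat\Gamma_j^{(\alpha)})$. Theorem~\ref{th:main}(b) remains true for the worst-case level, with different constants.

For the upper bound, Lemma~\ref{lm:dens} excludes ties, so $\hat\pi_j(y_{n+j})$ is uniform on $\{1,\dots,n+1\}/(n+1)$. A disagreement requires $|\hat\pi_j-\alpha|\le\sqrt\delta$ or $|\pi_j-\hat\pi_j|>\sqrt\delta$ at the true label. Thus $\mathrm{err}\le\delta$ implies an error of at most $3\sqrt\delta+1/(n+1)$ at every level.

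For the lower bound, draw $\alpha$ uniformly and independently, and reveal it to the procedure. Bound \eqref{eq:v} is unaffected. In Step 6, replace $W_j$ by the indicator that $\alpha$ lies between $\hat\pi^-$ and $\hat\pi^+$, whose mean is at least $\E W_j$. The average error is then at least $\frac12(\gamma/(192T)-\bar v)$. By \eqref{eq:v}, this is at least $c/T$ whenever $N\le cT^{-1}\min\{m/H,M\}$. The rest of the proof is the same, using $N^\star\ge1$.

\end{document}
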